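# Mutual Information Estimation on Non-Product Partitions with 1/log n Samples per Cell

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Histogram estimates of mutual information (MI) are usually analyzed by balancing the information lost to quantization against an error that grows with the number of cells. We show that the second error can be removed down to a sharp resolution. Consider a balanced tree of product cells whose marginal cells have probability at least $\log^2n/n$. We construct an estimate that, for every joint distribution and with high probability, does not exceed the MI. For any fixed $\delta>0$, it falls short by at most $n^{-1/2+\delta}$ plus a weighted average of the losses of the tree pruned at cell probabilities of order $1/(n\log n)$. This order cannot be lowered.

With a data-driven tree, the estimate is strongly consistent for every distribution on $\mathbb R^d$. Without tuning, it also attains the exact minimax rate $(n\log n)^{-s\gamma/(s\gamma+d)}$ on a scale of classes on the unit cube. In these classes the marginal densities lie between $1/2$ and $2$, and the $\gamma$-th root of the density ratio lies in a sufficiently large ball of $W^{s,\gamma}$, where $0<s\le1$, $\gamma\ge1$, $s\gamma<d$ and $\gamma(d-2s)\le 2d$.

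## I. INTRODUCTION

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ have joint distribution $P$, and put $d=p+q$ and $Q=P_X\times P_Y$. Their mutual information is the Kullback-Leibler divergence [1]
$$I=I(X;Y)=D(P\|Q). \tag{1}$$
We want to estimate $I$ from $n$ independent and identically distributed (i.i.d.) observations.

Darbellay and Vajda [2] proposed non-product partitions for this task. Silva and Narayanan [3] proved strong consistency, for distributions with a density, of plug-in estimates on data-driven partitions into product cells. They stop splitting when cells reach $k_n$ sample points, and their two constructions require $k_n$ to grow faster than $n^{2/3}$. The purpose of these partitions is to reduce bias, so it matters how far the splitting can go. How small can the cells be if the information they retain is still to be recovered?

On $m$ fixed cells, the worst-case error of entropy estimation contains a term of order $m/(n\log n)$ [4], [5], [6]. The instance-wise bounds of Hao and Orlitsky [7] also carry an additive error, which is not polynomially small when $m$ is comparable with $n$. For smooth densities that may vanish, Han, Jiao, Weissman and Wu [8] found the exact minimax rate of entropy estimation, with an estimate that uses the smoothness. The nearest neighbor estimate adapts to the smoothness up to logarithmic factors [9]. The rates for the estimate of [10] obtained in [11], and the efficiency results in [12], likewise rely on smooth densities.

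The answer given here is $1/\log n$ expected sample points per cell. There are three contributions.

1. An oracle inequality with no term for the number of cells, and with no smoothness or boundedness assumption (Theorem 1). Its resolution is optimal (Corollary 1).
2. A data-driven version that is strongly consistent for every distribution (Theorem 2).
3. Exact minimax rates on the classes described in the abstract, all attained by that one estimate (Theorem 3). The marginal densities need not be smooth, and $dP/dQ$ may vanish or be unbounded.

The main step is to estimate the information gained at each split with a bias *proportional to that gain*. Splits that gain nothing then add no bias, however many there are.

Several ingredients have precedents. Unbiased estimation of a smooth substitute for a functional is the method of [5], [6], [13]. Our coefficients come from a deconvolution kernel [14], and modify the digamma correction of [10], [15]. Replacing a coordinate by that of another observation is familiar from conditional independence testing [16]. The lower bound uses the priors of [6], placed on bumps as in [8].

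## II. PRELIMINARIES

Logarithms are natural. The letters $C,c$ denote positive constants that may change from line to line.

### A. Trees of Product Cells

A *marginal tree* is a finite sequence of measurable partitions. It starts with the trivial partition, and each step splits every cell in two. Take one marginal tree for $X$ and one for $Y$, and interleave their steps in any fixed order. This gives product partitions $\pi_0,\dots,\pi_J$. Each *internal* cell $A\in\pi_j$, $j<J$, has two children $B\in\pi_{j+1}$. Put $\theta_B=Q(B)/Q(A)$.

The tree is *$(\kappa,n)$-regular* if every $\theta_B$ is at least $\kappa$ and every marginal cell has probability at least $\log^2n/n$. This is a condition on the marginals only. For $n\ge3$ it implies that each marginal tree has at most $n$ leaves, so that $J\le2\log_2n$.

### B. Information Gains and Pruned Partitions

For a finite partition $\pi$, let $I(\pi)=\sum_{A\in\pi}P(A)\log\frac{P(A)}{Q(A)}\le I$. Define
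$$\beta(a,b)=a\log\frac ab-a+b=\int_b^a\frac{a-x}{x}\,dx\ \ge0.$$
Splitting $A$ increases $I(\pi)$ by
$$\Delta(A)=\sum_{B\text{ child of }A}\beta\big(P(B),\theta_BP(A)\big).$$
In a regular tree,
$$0\le\Delta(A)\le P(A)\log(1/\kappa),\qquad I(\pi_J)\le\log n. \tag{2}$$

Let $\pi(t)$ be obtained from the root by splitting every internal cell with $P(A)>t$. This non-product partition applies the stopping idea of [3] to true probabilities, with $nt$ in the role of $k_n$. Our benchmark is
$$\bar I(\tau)=\int_1^\infty I(\pi(\tau v))\,\frac{dv}{v^2}=\sum_{A\text{ internal}}\Delta(A)\Big(1-\frac{\tau}{P(A)}\Big)_+ . \tag{3}$$
Cells of probability zero contribute zero. If $I-I(\pi(t))\le Ct^\alpha+\zeta$ for all $t>0$, with $0<\alpha<1$, then
$$I-\bar I(\tau)\le C\tau^\alpha/(1-\alpha)+\zeta. \tag{4}$$

### C. Poisson Concentration and Moment Matching

**LEMMA 1:** Let $N_i$ be finitely many independent Poisson variables with means $\lambda_i$, where $\sum_i\lambda_i\le n$. Suppose that $|f_i(x)-f_i(\lfloor\lambda_i\rfloor)|\le\Lambda|x-\lfloor\lambda_i\rfloor|$ for all integers $x\ge0$. Then, with an absolute constant $C$,
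$$\mathbb P\Big(\Big|\sum_i\big(f_i(N_i)-\mathbb Ef_i(N_i)\big)\Big|>\Lambda t\sqrt n\Big)\le Ce^{-t}.$$

*Proof:* Let $N$ be Poisson with mean $\lambda\le n$, and let $V=N-\lfloor\lambda\rfloor$. Then $\mathbb E[V^2e^{|V|/\sqrt n}]\le C\lambda$. For $\lambda<1$ this follows from $\mathbb E[N^2e^N]\le C\lambda$. For $\lambda\ge1$ it follows from $\mathbb Ee^{2|N-\lambda|/\sqrt\lambda}\le C$.

Put $W_i=(f_i(N_i)-f_i(\lfloor\lambda_i\rfloor))/(\Lambda\sqrt n)$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives $\mathbb Ee^{\pm(W_i-\mathbb EW_i)}\le e^{C\lambda_i/n}$. Multiply over $i$ and apply Markov's inequality. ∎

The next result is used only for the lower bound.

**LEMMA 2:** (Wu and Yang [6]) There is $c_0>0$ with the following property. For every sufficiently large integer $L$, there are random variables $\xi,\xi'$ in $[0,L^2/c_0]$, with mean one and equal moments of orders $1,\dots,L$, such that $|\mathbb E\xi\log\xi-\mathbb E\xi'\log\xi'|\ge c_0$.

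## III. HISTOGRAM-BASED CONSTRUCTION

### A. Estimating One Gain

Let $\omega$ be a sum of four independent uniform variables on $[-\frac12,\frac12]$, and set
$$U(x)=\mathbb E\cos(\omega\sqrt x)=\Big(\frac{\sin(\sqrt x/2)}{\sqrt x/2}\Big)^4 .$$
Then $0\le U(x)\le\min(1,16/x^2)$. In particular, $U(x)\le4/x$ and $\int_0^\infty U\le8$.

Fix $K\ge1$. Let $\Gamma_j$ be a gamma variable of shape $j+\frac12$ and unit scale, independent of $\omega$. Define the numbers
$$u_j=\mathbb E\big[e^{K\omega^2/4}\cos\big(\omega\sqrt{K\Gamma_j}\big)\big],\qquad j\ge0.$$
They satisfy $|u_j|\le e^K$. For integers $x\ge0$, put
$$\psi(x)=\sum_{j=1}^x\frac{1-u_j}{j},\qquad g(x)=\sum_{j=0}^{x-1}\psi(j),\qquad w(x)=\sum_{j=0}^{x-1}(1-u_j),$$
and let
$$\hat\beta_K(N,M)=g(N)+w(M)-N\psi(M). \tag{5}$$

**LEMMA 3:** If $N$ and $M$ are independent Poisson variables with means $a\ge0$ and $b>0$, then
$$\Big(1-\frac{56}{Kb}\Big)_+\beta(a,b)\le\mathbb E\hat\beta_K(N,M)\le\beta(a,b). \tag{6}$$

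*Proof:* Let $S$ be Poisson with mean $\lambda$. Then $2\Gamma_S$ is noncentral chi-square with one degree of freedom and noncentrality $2\lambda$. So $\sqrt{\Gamma_S}$ has the law of $|\sqrt\lambda+G/\sqrt2|$, with $G$ standard normal, and
$$\mathbb E\cos\big(t\sqrt{\Gamma_S}\big)=e^{-t^2/4}\cos(t\sqrt\lambda).$$
Taking $t=\omega\sqrt K$ gives $\mathbb Eu_S=U(K\lambda)$. The case $\lambda=0$ gives $u_0=1$.

For $f$ of polynomial growth,
$$\frac d{d\lambda}\mathbb Ef(S)=\mathbb E[f(S+1)-f(S)],\qquad\lambda\,\mathbb Ef(S+1)=\mathbb E[Sf(S)].$$
Writing $V(x)=1-U(Kx)$, we obtain
$$\mathbb E\psi(S)=\int_0^\lambda\frac{V(x)}x\,dx,\quad\mathbb Eg(S)=\int_0^\lambda\frac{\lambda-x}{x}V(x)\,dx,\quad\mathbb Ew(S)=\int_0^\lambda V(x)\,dx.$$
By independence,
$$\mathbb E\hat\beta_K(N,M)=\int_b^a\frac{a-x}{x}\big(1-U(Kx)\big)\,dx.$$
This lies in $[0,\beta(a,b)]$, and the deficit is $\int_b^a\frac{a-x}xU(Kx)\,dx$.

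If $a\ge b/2$, then $U(Kx)\le8/(Kb)$ on the interval of integration. If $a<b/2$, the deficit is at most $\int_0^\infty U(Kx)\,dx\le8/K$, while $\beta(a,b)\ge\beta(b/2,b)\ge b/7$. Both cases give (6). ∎

### B. The Estimate

Fix a tree. Divide the observations into two blocks of size $\lfloor n/4\rfloor$ and a third block holding the rest. Put $\nu=n/8$ and draw independent Poisson variables $S_1,S_2$ of mean $\nu$. Retain the first $S_1$ observations of block 1 and the first $S_2$ of block 2.

For $B\in\pi_j$, $1\le j\le J$, let $N_B$ count the retained points of block 1 in $B$.

To define $M_B$, suppose that step $j$ splits the $X$-cells. Within each $X$-cell of $\pi_{j-1}$, pair the retained points of block 2 with points of block 3, in order of appearance. Replace the $X$-value of each retained point by that of its partner. Let $M_B$ count the resulting points in $B$. For a $Y$-step, exchange the roles of $X$ and $Y$. Each level starts from the original data.

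For integers $1\le K\le\log n$, put
$$T_K=\frac1\nu\sum_{j=1}^J\sum_{B\in\pi_j}\hat\beta_K(N_B,M_B),\qquad\varepsilon_K=\frac{e^K\log^4n}{\sqrt n}.$$
The estimate is
$$\hat I_n=\min\Big\{\log n,\ \max_K\,(T_K-\varepsilon_K)_+\Big\}. \tag{7}$$
If some block has too few points for these operations, set $\hat I_n=0$. Since $\hat\beta_K(0,0)=0$, each $T_K$ has $O(nJ)$ nonzero terms.

## IV. MAIN RESULT

**THEOREM 1:** For each $\kappa\in(0,\frac12]$ there is $n_0$ such that the following holds for all $n\ge n_0$, every $P$ and every $(\kappa,n)$-regular tree. With probability at least $1-n^{-2}$,
$$\max_{1\le K\le\log n}\Big\{\bar I\Big(\frac{448}{\kappa Kn}\Big)-2\varepsilon_K\Big\}\ \le\ \hat I_n\ \le\ I. \tag{8}$$
Here $X$ and $Y$ may take values in arbitrary measurable spaces, and $I$ may be infinite.

*Proof:* Extend each block to an infinite i.i.d. sequence, so that $T_K$ is always defined. We first check that the extension is rarely used.

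The probability that $S_1$ or $S_2$ exceeds $\lfloor n/4\rfloor$ is at most $2e^{-cn}$. Consider a marginal cell of probability $z\ge\log^2n/n$. It receives a Poisson number of retained points from block 2, with mean $nz/8$. It receives a binomial number of points from the original block 3, with mean at least $nz/2$. By Chernoff's bounds, $nz/4$ separates these counts except with probability $2e^{-c\log^2n}$. There are at most $4n$ marginal cells, so the extension is used with probability $o(n^{-2})$.

*The mean.* Fix a level $j$, and suppose without loss of generality that it splits the $X$-cells. The successive visits of block 3 to disjoint $X$-cells are independent samples from the corresponding conditional laws. Given $S_2$, the modified points are therefore i.i.d. Each falls in a child $B$ of $A$ with probability $\theta_BP(A)$.

It follows that all the counts $N_B,M_B$, $B\in\pi_j$, are independent Poisson variables, with means
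$$a_B=\nu P(B),\qquad b_B=\nu\theta_BP(A)\ge\kappa\nu P(A)\ge\kappa a_B. \tag{9}$$
The function $\beta$ is homogeneous of degree one. Summing (6) over all cells and using (3) gives
$$\bar I\Big(\frac{56}{\kappa K\nu}\Big)\le\mathbb ET_K\le I(\pi_J). \tag{10}$$

*The fluctuation.* The contribution of level $j$ to $\nu T_K$ is
$$\sum_Bg(N_B)+\sum_Bw(M_B)-\sum_B(N_B-a_B)\psi(M_B)-\sum_Ba_B\psi(M_B). \tag{11}$$
Put $c_K=2e^K$ and $H_x=\sum_{i=1}^x1/i$. Then $|\psi(x)-\psi(y)|\le c_K|H_x-H_y|$. We apply Lemma 1 to each sum in (11).

- In the first sum, replace $g(x)$ by $g(x\wedge n)$, which is $c_KH_n$-Lipschitz. The sum is unchanged if $S_1\le n$. Since $|g(x)|\le c_Kx^2$, its mean changes by at most $2c_K\mathbb E[S_1^2\mathbf 1_{\{S_1>n\}}]\le Cc_K$.
- In the second sum, $w$ is $c_K$-Lipschitz.
- For the third sum, condition on the counts $M_B$. The sum is then centered and linear in the $N_B$. If $S_2\le n$, its coefficients are at most $c_KH_n$ in absolute value.
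- For the fourth sum, write $b=b_B$ and $k=\lfloor b\rfloor$. If $x\ge k$, then $b(H_x-H_k)\le x-k$. If $x<k$, concavity gives $b(H_k-H_x)\le bH_k(k-x)/k\le2H_n(k-x)$. By (9), Lemma 1 applies with $\Lambda=2c_KH_n/\kappa$.

Take $t=4\log n$, and use a union bound over the four sums, the levels and $K$. Except with probability $o(n^{-2})$,
$$|T_K-\mathbb ET_K|\le\frac{Ce^K\log^3n}{\kappa\sqrt n}\le\varepsilon_K\qquad\text{for all }K,$$
once $n$ is large in terms of $\kappa$. Together with (10) and $I(\pi_J)\le\min(I,\log n)$, this proves (8). ∎

**REMARK 1:** Fix $0<\delta<\frac12$ and take $K=\lfloor\frac\delta2\log n\rfloor$. For finite $I$ and large $n$, (8) gives
$$0\le I-\hat I_n\le I-\bar I\Big(\frac{C}{\kappa\delta\,n\log n}\Big)+n^{-1/2+\delta}.$$
The pruning threshold now corresponds to $O(1/\log n)$ expected observations. The pruned partition depends on the unknown $P$, and the estimate never has to find it.

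## V. APPLICATIONS

We work on $[0,1]^d$. Other data can be brought there by a fixed strictly increasing map of each coordinate, which preserves $I$.

### A. Nearly Statistically Equivalent Blocks

Attach an independent uniform label to every $X$-value and every $Y$-value, and use the labels to break ties. This does not change the MI. Reserve $m=2^{\lfloor\log_2(n/2)\rfloor}$ observations to design the tree. Let $\ell$ be the largest integer with
$$2^{\ell\max(p,q)}\le n/\log^3n.$$

The $X$-tree has $p\ell$ steps and cuts the coordinates cyclically. Each cell lies in a closed box, its *frame*, which is divided along with the cell. A cell at depth $i$ is cut as follows.

- If the two halves of its frame both hold between $\frac14m2^{-i-1}$ and $4m2^{-i-1}$ of its design points, cut at the midpoint.
- Otherwise, cut at the median of its design points, as for statistically equivalent blocks [17].

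Build the $Y$-tree in the same way. Interleave the two trees in $\ell$ rounds, each with $p$ steps in $X$ and $q$ steps in $Y$. Let $\hat I_n^*$ be the estimate (7), computed on this tree from the other $n-m$ observations.

**THEOREM 2:** For every distribution $P$, $\hat I_n^*\to I$ almost surely, including when $I=\infty$. Moreover, $\mathbb P(\hat I_n^*>I)\le5n^{-2}$ for all $n\ge n_0(d)$.

*Proof:* By induction, each marginal cell at depth $i$ holds between $\frac14m2^{-i}$ and $4m2^{-i}$ design points. Rounding at a median preserves these bounds, because they are even integers for large $n$. Thus each child holds at least $1/32$ of its parent's points, and each cell holds at least $\log^3n/16$ points.

Every marginal cell is an intersection of at most $2d$ sets, each a half-line in the lexicographic order of a coordinate and the label. Such intersections form a class whose VC dimension is bounded in terms of $d$. The relative deviation inequality [18, Sec. 5.1] gives, with probability at least $1-m^{-3}$,
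$$|P_m(D)-P(D)|\le C\Big(\sqrt{\frac{P(D)\log m}{m}}+\frac{\log m}{m}\Big) \tag{12}$$
for all sets $D$ in the class, where $P_m$ is the empirical law of the design sample.

Apply (12) to both marginals. The ratio of true to empirical cell probabilities is then $1+o(1)$ uniformly, so the tree is $(\kappa,n-m)$-regular with $\kappa=1/40$. Conditioning on the design sample, we find that (8), with $n-m$ in place of $n$, holds except with probability $5n^{-2}$. This proves the second assertion. By the Borel-Cantelli lemma, regularity and (8) hold almost surely for all large $n$.

A cut divides one side of a frame between two children, each having at most a fraction $1-\kappa$ of the marginal probability. After $i$ rounds, the $P$-mean diameter of the frames is therefore at most $d(1-\kappa)^i$.

Let $\varphi$ be Lipschitz on the cube. Apply the variational inequality for relative entropy on $\pi_{di}$ to the function whose value on each cell is the minimum of $\varphi$ over its frame. This gives
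$$I(\pi_{di})\ge\int\varphi\,dP-\log\int e^\varphi dQ-\operatorname{Lip}(\varphi)\,d(1-\kappa)^i.$$
Also, (2) and (3) give $\bar I(\tau)\ge I(\pi_{di})-2^{di}\tau\log(1/\kappa)$.

Choose $i=i_n\to\infty$ with $i_n\le\ell$ and $2^{di_n}\le\sqrt n$, and take $K=1$ in (8). We obtain
$$\liminf_n\hat I_n^*\ge\sup_\varphi\Big\{\int\varphi\,dP-\log\int e^\varphi dQ\Big\}=I.$$
The equality is the Donsker-Varadhan formula, in which Lipschitz functions suffice on a compact metric space. ∎

### B. Exact Adaptive Minimax Rates

For a function $\rho$ on a box $A$, write
$$e_A(\rho)=\int_A\!\int_A\frac{|\rho(z)-\rho(z')|^\gamma}{|z-z'|^{d+s\gamma}}\,dz\,dz'\qquad(0<s<1).$$
For $s=1$, put $e_A(\rho)=\int_A|\nabla\rho|^\gamma$, using the weak gradient.

Let $\mathcal F(s,\gamma,R)$ consist of the distributions on $[0,1]^d$ that satisfy two conditions.

- The marginal densities take values in $[\frac12,2]$.
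- The ratio $r=dP/dQ$ exists, and $e_{[0,1]^d}(r^{1/\gamma})\le R$.

For $s=1$, the second condition bounds the $\gamma$-th moment of $|\nabla\log r|$ under $P$. The case $s=1$, $\gamma=2$ is bounded Fisher information of $P$ relative to $Q$.

**THEOREM 3:** Suppose that
$$0<s\le1,\qquad\gamma\ge1,\qquad s\gamma<d,\qquad\gamma(d-2s)\le2d, \tag{13}$$
and put $\alpha=s\gamma/(s\gamma+d)$. For $R\ge R_0(d,s,\gamma)$ and all large $n$,
$$\frac c{(n\log n)^{\alpha}}\le\inf_{\tilde I}\sup_{P\in\mathcal F}\mathbb E|\tilde I-I|\le\sup_{P\in\mathcal F}\mathbb E|\hat I_n^*-I|\le\frac C{(n\log n)^{\alpha}}.$$
Here $\mathcal F=\mathcal F(s,\gamma,R)$, the infimum is over all estimates, and $c,C$ depend only on $d,s,\gamma,R$.

We first bound the loss of the *dyadic tree*, by which we mean the tree of Section V-A with every cut at the midpoint.

**PROPOSITION 1:** Under (13), the dyadic tree satisfies
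$$I-I(\pi(t))\le Ct^\alpha+o\big((n\log n)^{-\alpha}\big),$$
uniformly over $t>0$ and $P\in\mathcal F$.

*Proof:* For any partition $\pi$,
$$I-I(\pi)=\sum_{A\in\pi}L_A,\qquad L_A=\inf_{y>0}\int_A\beta(r,y)\,dQ.$$

*One cell.* Let $A$ be a dyadic cell with longest side $h_A$ and volume $|A|$. Put $\rho=r^{1/\gamma}$, $e_A=e_A(\rho)$ and $\gamma^*=d\gamma/(d-s\gamma)>\gamma$. Let $\bar\rho$ be the mean of $\rho$ and let $\sigma$ be the $L^{\gamma^*}$ norm of $\rho-\bar\rho$, both under the uniform probability on $A$.

The sides of $A$ differ by at most a factor of two. The Sobolev-Poincaré inequality (see [19] for $s<1$) and Jensen's inequality give
$$|A|\sigma^\gamma\le Ch_A^{s\gamma}e_A,\qquad|A|\bar\rho^{\,\gamma}\le4P(A).$$

Put $\eta=\min(1,2/\gamma)$. For all $x\ge0$,
$$\beta(x^\gamma,1)\le C\big(|x-1|^{\gamma\eta}+|x-1|^{\gamma^*}\big).$$
Indeed, the left side is $O((x-1)^2)$ on $[0,2]$ and $O(x^\gamma\log x)$ beyond.

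Take $y=b^\gamma$ with $b=\bar\rho+\sigma$; if $b=0$, then $L_A=0$. The $L^{\gamma^*}$ norm of $\rho/b-1$ is at most $2\sigma/b\le2$. Hence $L_A\le C|A|b^\gamma(\sigma/b)^{\gamma\eta}$, and so
$$L_A\le C\big[P(A)^{1-\eta}(h_A^{s\gamma}e_A)^\eta+h_A^{s\gamma}e_A\big]. \tag{14}$$
At the root this gives $I\le C$. We may therefore assume $t\le1$.

*Summation.* Put $h=t^{1/(s\gamma+d)}$, so that $th^{-d}=h^{s\gamma}=t^\alpha$. Refine $\pi(t)$ to $\pi'$ by also splitting every internal cell with $h_A>h$. This takes $O(h^{-d})$ splits of cells with $P(A)\le t$. By (2), it gains at most $Ct^\alpha$.

Each cell of $\pi'$ either has depth $J$, or satisfies $P(A)\le t$ and $h_A\le h$. Over disjoint cells we have $\sum e_A\le R$ and $\sum h_A^d\le2^d$.

For cells of the second kind, $\sum h_A^{s\gamma}e_A\le Rt^\alpha$. This bounds both terms of (14) if $\gamma\le2$. If $\gamma>2$, then (13) says that $2s/(1-\eta)\ge d$, and Hölder's inequality gives
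$$t^{1-\eta}\sum h_A^{2s}e_A^\eta\le C\Big(t\sum h_A^{2s/(1-\eta)}\Big)^{1-\eta}\le C(th^{-d})^{1-\eta}h^{2s}=Ct^\alpha.$$

Cells of depth $J$ have side $2^{-\ell}\le n^{-1/(d-1)+o(1)}$. By (14) and Hölder's inequality, their total loss is at most $C2^{-\ell s\gamma\eta}$. Condition (13) implies $s\gamma\eta/d\ge\alpha$, so this loss is $o((n\log n)^{-\alpha})$. ∎

*Proof of Theorem 3:*

*Upper bound.* A dyadic marginal cell at depth $i$ has probability between $2^{-i-1}$ and $2^{-i+1}$. When (12) holds and $n$ is large, the data-driven tree is therefore the dyadic tree.

Since $\alpha<\frac12$, we may apply Remark 1 with $\delta<\frac12-\alpha$. Proposition 1 and (4) bound the error by $C(n\log n)^{-\alpha}$ with probability at least $1-5n^{-2}$. On the remaining event, the error is at most $C+\log n$.

*Lower bound: the family.* Fix a Lipschitz function $0\le\chi_0\le1$ that vanishes on $[0,\frac18]^d$ and equals one outside $[0,\frac14]^d$. Let $f_0=\chi_0^\gamma/\int\chi_0^\gamma$. Its marginals are Lipschitz and lie in $[\frac34,\frac{16}{15}]$. Fix also a nonzero Lipschitz function $\chi_1\ge0$ supported in the open unit cube.

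With $c_0$ from Lemma 2, put
$$L=\lceil2\log n\rceil,\qquad\tau=\frac{c_0}{4e^2nL},\qquad k=\lfloor\tau^{-1/(s\gamma+d)}\rfloor,\qquad h=\frac1{8k},\qquad\mu=\tau k^d.$$
Then $\mu\asymp h^{s\gamma}\asymp(n\log n)^{-\alpha}$.

Divide $[0,\frac18]^d$ into $k^d$ cubes of side $h$. Let $\phi_i$ be the probability density on cube $i$ obtained by rescaling $\chi_1^\gamma$. Define
$$F=f_0+\tau\sum_i\xi_i\phi_i,\qquad W=\int F,\qquad f=F/W.$$
Under the first prior, the $\xi_i$ are i.i.d. copies of $\xi$ from Lemma 2. Under the second, they are i.i.d. copies of $\xi'$.

Consider the averages of $\xi_i$ over cubes with a common $X$-projection, the averages over cubes with a common $Y$-projection, and the overall average of $\xi_i\log\xi_i$. Let $\mathcal E$ be the event that all are within $k^{-1/4}$ of their expectations. Each has at least $k$ terms, bounded by a power of $\log n$, while $k$ grows as a power of $n$. Hoeffding's inequality gives $\mathbb P(\mathcal E)\to1$ under both priors.

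*Membership in the class.* On $\mathcal E$, the marginals of $f$ differ from those of $f_0$ by functions of size $O(\mu)$ with gradients of size $O(\mu/h)$. In particular, they lie in $[\frac12,2]$ for large $n$.

Since the bumps and $f_0$ do not overlap, $F^{1/\gamma}-f_0^{1/\gamma}=\sum_i(\tau\xi_i\phi_i)^{1/\gamma}$. This function has $L^\gamma$ norm $O(h^s)$, and its gradient has $L^\gamma$ norm $O(h^{s-1})$.

Let $\rho$ and $\rho_0$ be the $\gamma$-th roots of the density ratios of $f$ and $f_0$, and put $v=\rho-\rho_0$. Since $\mu=O(h^s)$, the product rule gives $\|v\|_\gamma\le Ch^s$ and $\|\nabla v\|_\gamma\le Ch^{s-1}$. Therefore
$$e_{[0,1]^d}(v)\le C\big(h^{-s\gamma}\|v\|_\gamma^\gamma+h^{(1-s)\gamma}\|\nabla v\|_\gamma^\gamma\big)\le C.$$
For $s<1$, the first inequality follows by splitting the double integral at $|z-z'|=h$. The function $\rho_0$ is fixed and Lipschitz. Hence $f\in\mathcal F(s,\gamma,R_0)$ on $\mathcal E$, for a suitable $R_0$.

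*Separation.* We have
$$\int F\log F=\int f_0\log f_0+\tau\sum_i\xi_i\log\xi_i+\tau\Big(\log\tau+\int\phi_1\log\phi_1\Big)\sum_i\xi_i,$$
where the expression in parentheses is $O(\log n)$. Also, $\int f\log f=W^{-1}\int F\log F-\log W$.

On $\mathcal E$, we have $W=1+\mu+O(\mu k^{-1/4})$. Moreover, each marginal of $f$ is uniformly within $O(\mu k^{-1/4})$ of the marginal obtained by setting every $\xi_i=1$. Since $x\log x$ is Lipschitz on $[\frac12,2]$, on $\mathcal E$ we get
$$I=I_*+\mu\,\mathbb E\xi_1\log\xi_1+o(\mu),$$
where the number $I_*$ is the same for both priors. The two priors thus give values of $I$ separated by at least $(c_0-o(1))\mu$.

*Indistinguishability.* Suppose we observe a Poisson process of intensity $2nF$. Since $W\ge1$, it supplies $n$ i.i.d. observations from $f$ with probability tending to one. The bump counts are sufficient statistics. They are Poisson with means $2n\tau\xi_i\le\Lambda$, where $\Lambda=L/(2e^2)$.

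Expand the Poisson probabilities in powers of the mean. The terms of degree at most $L$ have the same expectation under the two priors. The total variation distance between the two laws of one count is therefore at most
$$\sum_{j>L}\frac{(2\Lambda)^j}{j!}\le\Big(\frac{2e\Lambda}L\Big)^L=e^{-L}\le n^{-2}.$$
There are $k^d=O(n\log n)$ independent counts, so the distance between the two laws of the process tends to zero.

Suppose an estimate had error at most $c_0\mu/4$ with probability at least $0.9$ throughout $\mathcal F$. It would distinguish the priors with both error probabilities at most $0.1+o(1)$, which is impossible for large $n$. The minimax risk is therefore at least $c_0\mu/40$. ∎

The lower bound also shows that the resolution in Theorem 1 is optimal, even if a constant factor and any polynomially small remainder are allowed.

**COROLLARY 1:** Compute $\bar I$ on the dyadic tree. Suppose that, for some $C,c>0$ and all large $n$, an estimate satisfies
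$$\mathbb E|\tilde I_n-I|\le C\big(I-\bar I(\tau_n)\big)+n^{-c}$$
for every $P$ on the cube with finite MI and marginal densities in $[\frac12,2]$. Then $\liminf_n\tau_n\,n\log n>0$.

*Proof:* Take $\gamma=1$ and $s$ so small that $\alpha<c$. By Proposition 1 and (4), the risk on $\mathcal F(s,1,R_0)$ is at most $C'\tau_n^\alpha+o((n\log n)^{-\alpha})$. Compare this with the lower bound of Theorem 3. ∎

**REMARK 2:** Let $\gamma>2$. By (14), a product grid with $m$ cells loses $O(m^{-2s/d})$. Balancing this against the worst-case error $m/(n\log n)$ of [5], [6] gives only the exponent $2s/(2s+d)$, which is smaller than $\alpha$. The non-product benchmark thus improves on that argument by a power of $n$.

**REMARK 3:** Theorem 1 compares the estimate with prunings of the given tree, not with all partitions. We do not determine the minimax rate outside (13). The constants and the penalty $\varepsilon_K$ have not been optimized for small samples.

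## REFERENCES

[1] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[2] G. A. Darbellay and I. Vajda, "Estimation of the information by an adaptive partitioning of the observation space," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[3] J. Silva and S. Narayanan, "On data-driven histogram-based estimation for mutual information," in *Proc. IEEE ISIT*, 2010.

[4] G. Valiant and P. Valiant, "Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs," in *Proc. STOC*, 2011.

[5] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[6] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[7] Y. Hao and A. Orlitsky, "Data amplification: instance-optimal property estimation," in *Proc. ICML*, 2020.

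[8] Y. Han, J. Jiao, T. Weissman, and Y. Wu, "Optimal rates of entropy estimation over Lipschitz balls," *Ann. Statist.*, vol. 48, 2020.

[9] J. Jiao, W. Gao, and Y. Han, "The nearest neighbor information estimator is adaptively near minimax rate-optimal," in *Proc. NeurIPS*, 2018.

[10] A. Kraskov, H. Stögbauer, and P. Grassberger, "Estimating mutual information," *Phys. Rev. E*, vol. 69, 2004.

[11] W. Gao, S. Oh, and P. Viswanath, "Demystifying fixed k-nearest neighbor information estimators," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[12] T. B. Berrett, R. J. Samworth, and M. Yuan, "Efficient multivariate entropy estimation via k-nearest neighbour distances," *Ann. Statist.*, vol. 47, 2019.

[13] A. Orlitsky, A. T. Suresh, and Y. Wu, "Optimal prediction of the number of unseen species," *Proc. Natl. Acad. Sci. USA*, vol. 113, 2016.

[14] L. A. Stefanski and R. J. Carroll, "Deconvoluting kernel density estimators," *Statistics*, vol. 21, 1990.

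[15] P. Grassberger, "Entropy estimates from insufficient samplings," arXiv:physics/0307138, 2003.

[16] R. Sen, A. T. Suresh, K. Shanmugam, A. G. Dimakis, and S. Shakkottai, "Model-powered conditional independence test," in *Proc. NIPS*, 2017.

[17] M. P. Gessaman, "A consistent nonparametric multivariate density estimator based on statistically equivalent blocks," *Ann. Math. Statist.*, vol. 41, 1970.

[18] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.

[19] E. Di Nezza, G. Palatucci, and E. Valdinoci, "Hitchhiker's guide to the fractional Sobolev spaces," *Bull. Sci. Math.*, vol. 136, 2012.
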